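\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont,geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\ind}{\mathds{1}}
\newcommand{\QEDA}{\hfill\ensuremath{\square}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}
\title{A Short Proof of Asymptotic Normality\\ for Rank-Rank Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Intergenerational mobility is often measured by regressing one rank on another. Chetverikov and Wilhelm showed that the OLS slope in this regression is asymptotically linear and normal, allowing for covariates and arbitrary ties. This article gives a short, self-contained proof of their theorem under the same assumptions. The errors in the $n$ sample ranks form a vector whose Euclidean length is bounded in probability. This reduces the estimator to a single scalar sum, which one variance calculation then linearizes. Neither U-statistic theory nor a uniform limit theorem is needed, and the remainder comes out as $O_P(n^{-1/2})$.
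\end{abstract}

\section{Introduction}

Economists frequently convert their variables to ranks before running a regression. The best-known case is the study of intergenerational mobility, where, following \citet{DD08} and \citet{CHKS14}, a child's position in the income distribution is regressed on that of the parent. Each sample rank depends on the whole sample, so the usual theory of least squares does not apply. \citet[Theorem 1]{CW23}, henceforth CW, found the correct influence function and limiting distribution of the slope. Their result allows for covariates and places no restriction on the marginal distributions of the ranked variables.

The proof in CW has two stages. The first partials out the covariates and removes the error from doing so. It takes four auxiliary lemmas, which draw on the Glivenko--Cantelli theorem and on a convergence rate for an auxiliary regression estimator. The second stage writes the numerator of the slope as a triple sum, symmetrizes its kernel, passes to a U-statistic of order three, and projects that statistic. The last two steps are quoted from \citet{S02}.

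In this paper, we treat the sample ranks as a small perturbation of the population ranks. The columns of the regression are vectors in $\mathbb R^n$ with length of order $\sqrt n$, and estimating the ranks moves each of them by a distance of order one. The Cauchy--Schwarz inequality therefore controls the Gram matrix, the covariates, and all products of two rank errors at once. What remains is linear in the rank errors and is handled by a variance calculation of a few lines. No triple sum is formed. Beyond elementary inequalities and Slutsky's lemma, the only result quoted is the central limit theorem for i.i.d.\ variables.

The paper belongs to a long literature on limit theorems for rank statistics. \citet{H48} obtained the limit of Spearman's correlation through U-statistics, and \citet{PWW25} follow that route for discrete and serially dependent data. A second route is the functional delta method, used by \citet{RS95}, by \citet{CFMVV24} for conditional ranks, and by CW (Appendix D) for the bootstrap. It requires a Donsker theorem and a proof of Hadamard differentiability. Our argument is closer to a third route, due to \citet{CS58} and developed for bivariate ranks by \citet{B64} and \citet{RSZ72}, in which one expands around the population ranks and bounds the remainder directly.

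The individual ingredients are classical. Lemma~\ref{lem:main} below is a version, with random weights and a general rule for ties, of the mean-square bounds behind the ``asymptotic equivalence theorem'' for rank tests; see \citet{AB97}, \citet{BM00}, and \citet{BBK18}. Its second bound is an instance of the projection of a double sum, and the index counting by which we prove it goes back to \citet{M47} and \citet{H48}. Linearizing in a first-step estimator before projecting is the general strategy of \citet[Section 8]{NM94}. \citet[Assumption 4.4]{L24} uses a bounded sum of squared errors in a ranked regressor to derive probability limits. The contribution here is to show that these two elementary bounds are all that the theorem of CW needs to know about ranks.

\section{Motivation}

This section fixes the notation and states the two bounds.

\subsection{Sample and Population Ranks}

Fix $\omega\in[0,1]$ and let
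$$I(u,v):=\omega\ind\{u\le v\}+(1-\omega)\ind\{u<v\}.$$
Let $X_1,\dots,X_n$ be independent copies of a random variable $X$ with any distribution. As in CW, the population rank function is $R_X(x):=E[I(X,x)]$, and the sample rank of $X_i$ is
\begin{equation}\label{eq:rank}
R_i^X:=\frac1n\sum_{j=1}^n I(X_j,X_i)+\frac{1-\omega}{n}
=\frac1n\Big(1+\sum_{j\ne i}I(X_j,X_i)\Big).
\end{equation}
The choices $\omega=0$, $1/2$, and $1$ give tied observations their lowest, middle, and highest rank. We call
$$D_i^X:=R_i^X-R_X(X_i)$$
the rank error. For a second variable $Y$, define $R_Y$, $R_i^Y$, and $D_i^Y$ in the same way.

\subsection{Estimation Error in the Ranks}

For a random variable $A$ defined jointly with $X$, write
$$g_A^X(x):=E\big[A\{I(x,X)-R_X(X)\}\big],\qquad x\in\mathbb R,$$
and define $g_A^Y$ likewise.

\begin{lemma}\label{lem:main}
Let $(A_i,X_i)$, $i=1,\dots,n$, be independent copies of a pair $(A,X)$ with $E[A^2]<\infty$. Then $g_A^X(X)$ is bounded and has mean zero, and
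\begin{gather}
E\Big[\sum_{i=1}^n (D_i^X)^2\Big]\le 1,\label{eq:length}\\
E\Big[\Big(\sum_{i=1}^n A_iD_i^X-\sum_{i=1}^n g_A^X(X_i)\Big)^2\Big]\le 12\,E[A^2].\label{eq:linear}
\end{gather}
\end{lemma}

The proof is in Appendix~\ref{app:main}. By \eqref{eq:length}, the vector of all $n$ rank errors has length $O_P(1)$. By \eqref{eq:linear}, its inner product with a column of the data equals a sum of i.i.d.\ terms up to $O_P(1)$. For example, if $A=1$ and $X$ is continuous, then $g_A^X(x)=1/2-R_X(x)$, and the two sums in \eqref{eq:linear} differ by exactly $1/2$.

\section{Asymptotic Normality Result}

Let $W$ be a vector of covariates, which need not contain a constant. The parameter of interest is the coefficient $\rho$ in the linear projection
\begin{equation}\label{eq:model}
R_Y(Y)=\rho R_X(X)+W'\beta+\varepsilon,\qquad E[\varepsilon R_X(X)]=0,\quad E[\varepsilon W]=0.
\end{equation}
The OLS estimator is
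\begin{equation}\label{eq:ols}
(\hat\rho,\hat\beta):=\operatorname*{arg\,min}_{t,\,b}\sum_{i=1}^n\big(R_i^Y-tR_i^X-W_i'b\big)^2.
\end{equation}
The proof will show that the minimizer is unique with probability tending to one, so it does not matter how it is chosen otherwise. We also use the projection
\begin{equation}\label{eq:first}
R_X(X)=W'\gamma+\nu,\qquad E[\nu W]=0.
\end{equation}
The assumptions are those of CW.

\begin{assumption}\label{as:iid}
The observations $(X_i,W_i,Y_i)$, $i=1,\dots,n$, are independent copies of $(X,W,Y)$.
\end{assumption}
\begin{assumption}\label{as:w}
$E[\|W\|^4]$ is finite and $E[WW']$ is invertible.
\end{assumption}
\begin{assumption}\label{as:nu}
$\sigma_\nu^2:=E[\nu^2]$ is positive.
\end{assumption}

\begin{theorem}[Chetverikov and Wilhelm]\label{thm:main}
In the setting \eqref{eq:model}--\eqref{eq:first}, define
\begin{align*}
h_1(x,w,y)&:=(R_Y(y)-\rho R_X(x)-w'\beta)(R_X(x)-w'\gamma),\\
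h_2(x,y)&:=E\big[\nu\,(I(y,Y)-\rho I(x,X)-W'\beta)\big],\\
h_3(x)&:=E\big[\varepsilon\,(I(x,X)-W'\gamma)\big].
\end{align*}
Under Assumptions \ref{as:iid}--\ref{as:nu},
\begin{equation}\label{eq:expansion}
\sqrt n(\hat\rho-\rho)=\frac{1}{\sigma_\nu^2\sqrt n}\sum_{i=1}^n\big\{h_1(X_i,W_i,Y_i)+h_2(X_i,Y_i)+h_3(X_i)\big\}+O_P(n^{-1/2}),
\end{equation}
and $\sqrt n(\hat\rho-\rho)\to_D N(0,\sigma^2)$ with
$$\sigma^2:=\sigma_\nu^{-4}\,E\big[(h_1(X,W,Y)+h_2(X,Y)+h_3(X))^2\big].$$
\end{theorem}

Appendix~\ref{app:main} contains the proof. The statement is Theorem 1 of CW, except that their remainder $o_P(1)$ is replaced by $O_P(n^{-1/2})$. If $\sigma^2=0$, as happens when $Y=X$, the limit is the point mass at zero.

The three terms in \eqref{eq:expansion} come from multiplying out one product. Estimating the ranks turns $\varepsilon_i$ into $\varepsilon_i+D_i^Y-\rho D_i^X$ and $\nu_i$ into $\nu_i+D_i^X$. In the product of these two quantities, the unperturbed term gives $h_1$, the perturbation of $\varepsilon_i$ gives $h_2$, and the perturbation of $\nu_i$ gives $h_3$.

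\begin{remark}[why there is no triple sum]
A third summation index arises only when one rank error is multiplied by another. By \eqref{eq:length} and Cauchy--Schwarz, the sum of such products over the whole sample is $O_P(1)$. It can thus be discarded before any rank is written out as a sum. \QEDA
\end{remark}

\begin{remark}[why there is no uniform convergence and no first stage]
Least squares depends on the data only through inner products. A bound on the Euclidean length of the rank errors is therefore enough, and their maximum never has to be controlled. The vector $\gamma$ is never estimated either. It serves only as a change of coordinates that makes the limiting Gram matrix block diagonal. \QEDA
\end{remark}

\begin{remark}[ties]
The proof of Lemma~\ref{lem:main} starts from the last expression in \eqref{eq:rank} and uses only that $I$ takes values in $[0,1]$. Point masses and the choice of $\omega$ therefore need no separate treatment. \QEDA
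\end{remark}

\section{Other Regressions Involving Ranks}\label{sec:other}

CW also derive the joint limit of $(\hat\rho,\hat\beta)$ and study three further specifications. Lemma~\ref{lem:main} handles these together. Suppose that each observation includes, besides $X$ and $Y$, a scalar $U$ and two vectors $B$ and $V$ of equal dimension. For a known constant $c$, consider
\begin{equation}\label{eq:general}
cR_Y(Y)+U=Z'\theta+\varepsilon,\qquad Z:=BR_X(X)+V,\qquad E[Z\varepsilon]=0.
\end{equation}
Let $\hat\theta$ be the OLS coefficient from regressing $cR_i^Y+U_i$ on $B_iR_i^X+V_i$.

\begin{assumption}\label{as:general}
The observations are independent copies of $(X,Y,U,B,V)$. The vector $B$ is bounded, each of $Z$, $\varepsilon$, and $Z\varepsilon$ has finite second moments, and $E[ZZ']$ is invertible.
\end{assumption}

\begin{theorem}\label{thm:general}
Let \eqref{eq:general} and Assumption \ref{as:general} hold. Put $A:=B\varepsilon-ZB'\theta$ and
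$$\psi_i:=E[ZZ']^{-1}\big\{Z_i\varepsilon_i+c\,g_Z^Y(Y_i)+g_A^X(X_i)\big\},$$
where $g_Z^Y$ and $g_A^X$ are defined coordinate by coordinate. Then
$$\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\psi_i+o_P(1)\to_D N\big(0,E[\psi_1\psi_1']\big).$$
\end{theorem}

The proof is in Appendix~\ref{app:other}. The choice $c=1$, $U=0$, $B=(1,0')'$, $V=(0,W')'$ gives the joint limit of $(\hat\rho,\hat\beta)$. In that case Assumption~\ref{as:general} follows from Assumptions \ref{as:iid}--\ref{as:nu}, since $Z$ is an invertible linear transformation of $(\nu,W')'$. Multiplying this $B$ and $V$ by each of finitely many group indicators and stacking the results gives the regression with subpopulations. Taking instead $c=0$ and $U=Y$ gives the level-rank regression, and $c=1$, $U=0$, $B=0$, $V=W$ gives the rank-level regression.

\begin{thebibliography}{99}

\bibitem[Akritas and Brunner(1997)]{AB97}
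Akritas, M. G. and E. Brunner (1997): ``A unified approach to rank tests for mixed models,'' \emph{Journal of Statistical Planning and Inference}, 61, 249--277.

\bibitem[Bhuchongkul(1964)]{B64}
Bhuchongkul, S. (1964): ``A class of nonparametric tests for independence in bivariate populations,'' \emph{Annals of Mathematical Statistics}, 35, 138--149.

\bibitem[Brunner et~al.(2018)]{BBK18}
Brunner, E., A. C. Bathke, and F. Konietschke (2018): \emph{Rank and Pseudo-Rank Procedures for Independent Observations in Factorial Designs}, Springer.

\bibitem[Brunner and Munzel(2000)]{BM00}
Brunner, E. and U. Munzel (2000): ``The nonparametric Behrens--Fisher problem: Asymptotic theory and a small-sample approximation,'' \emph{Biometrical Journal}, 42, 17--25.

\bibitem[Chernoff and Savage(1958)]{CS58}
Chernoff, H. and I. R. Savage (1958): ``Asymptotic normality and efficiency of certain nonparametric test statistics,'' \emph{Annals of Mathematical Statistics}, 29, 972--994.

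\bibitem[Chernozhukov et~al.(2024)]{CFMVV24}
Chernozhukov, V., I. Fern\'andez-Val, J. Meier, A. van Vuuren, and F. Vella (2024): ``Conditional rank-rank regression,'' arXiv:2407.06387.

\bibitem[Chetty et~al.(2014)]{CHKS14}
Chetty, R., N. Hendren, P. Kline, and E. Saez (2014): ``Where is the land of opportunity? The geography of intergenerational mobility in the United States,'' \emph{Quarterly Journal of Economics}, 129, 1553--1623.

\bibitem[Chetverikov and Wilhelm(2023)]{CW23}
Chetverikov, D. and D. Wilhelm (2023): ``Inference for rank-rank regressions,'' arXiv:2310.15512.

\bibitem[Dahl and DeLeire(2008)]{DD08}
Dahl, M. and T. DeLeire (2008): ``The association between children's earnings and fathers' lifetime earnings: Estimates using administrative data,'' discussion paper, Institute for Research on Poverty.

\bibitem[Hoeffding(1948)]{H48}
Hoeffding, W. (1948): ``A class of statistics with asymptotically normal distribution,'' \emph{Annals of Mathematical Statistics}, 19, 293--325.

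\bibitem[Lei(2024)]{L24}
Lei, L. (2024): ``Causal interpretation of regressions with ranks,'' arXiv:2406.05548.

\bibitem[Newey and McFadden(1994)]{NM94}
Newey, W. K. and D. McFadden (1994): ``Large sample estimation and hypothesis testing,'' in \emph{Handbook of Econometrics}, vol.~4, Elsevier, 2111--2245.

\bibitem[Pohle et~al.(2025)]{PWW25}
Pohle, M.-O., J.-L. Wermuth, and C. H. Wei{\ss} (2025): ``Asymptotic inference for rank correlations,'' arXiv:2512.14609.

\bibitem[Ren and Sen(1995)]{RS95}
Ren, J.-J. and P. K. Sen (1995): ``Hadamard differentiability on $D[0,1]^p$,'' \emph{Journal of Multivariate Analysis}, 55, 14--28.

\bibitem[Ruymgaart et~al.(1972)]{RSZ72}
Ruymgaart, F. H., G. R. Shorack, and W. R. van Zwet (1972): ``Asymptotic normality of nonparametric tests for independence,'' \emph{Annals of Mathematical Statistics}, 43, 1122--1135.

\bibitem[Serfling(2002)]{S02}
Serfling, R. J. (2002): \emph{Approximation Theorems of Mathematical Statistics}, Wiley.

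\bibitem[von Mises(1947)]{M47}
von Mises, R. (1947): ``On the asymptotic distribution of differentiable statistical functions,'' \emph{Annals of Mathematical Statistics}, 18, 309--348.

\end{thebibliography}

\appendix

\section{Proof of the Main Result}\label{app:main}

We first deduce the theorem from Lemma~\ref{lem:main} and then prove the lemma. All sums run over $1,\dots,n$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Ranks are bounded, so $\varepsilon$ and $\nu$ have finite fourth moments by Assumption~\ref{as:w}. Also, $E[\varepsilon\nu]=0$ by \eqref{eq:model} and \eqref{eq:first}.

\medskip\noindent\textbf{Step 1: reduction to a scalar sum.} Put
$$\tilde\varepsilon_i:=R_i^Y-\rho R_i^X-W_i'\beta=\varepsilon_i+D_i^Y-\rho D_i^X,
\qquad \tilde\nu_i:=R_i^X-W_i'\gamma=\nu_i+D_i^X.$$
The residual in \eqref{eq:ols} equals $\tilde\varepsilon_i-(t-\rho)\tilde\nu_i-W_i'\{b-\beta+(t-\rho)\gamma\}$. Hence $\hat\rho-\rho$ is the coefficient on $\tilde\nu_i$ in the regression of $\tilde\varepsilon_i$ on $(\tilde\nu_i,W_i)$. It is the first entry of $\hat Q^{-1}\hat S$ whenever $\hat Q$ is invertible, where
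$$\hat Q:=\frac1n\sum_i\begin{pmatrix}\tilde\nu_i\\W_i\end{pmatrix}\begin{pmatrix}\tilde\nu_i\\W_i\end{pmatrix}',
\qquad \hat S:=\frac1n\sum_i\begin{pmatrix}\tilde\nu_i\\W_i\end{pmatrix}\tilde\varepsilon_i.$$

Every entry of $n\hat Q$ and $n\hat S$ is an inner product of two vectors in $\mathbb R^n$. By \eqref{eq:length} and Markov's inequality, erasing the tildes moves each vector by $O_P(1)$, and the resulting vectors have length $O_P(\sqrt n)$. By Cauchy--Schwarz, erasing the tildes thus changes $\hat Q$ and $\hat S$ by $O_P(n^{-1/2})$. It leaves averages of i.i.d.\ terms with finite variances, whose means are $Q:=\operatorname{diag}(\sigma_\nu^2,E[WW'])$ and $0$. Chebyshev's inequality gives
$$\hat Q=Q+O_P(n^{-1/2}),\qquad \hat S=O_P(n^{-1/2}).$$
The matrix $Q$ is invertible by Assumptions \ref{as:w} and \ref{as:nu}. So $\hat Q$ is invertible with probability tending to one, and $\hat Q^{-1}\hat S=Q^{-1}\hat S+O_P(n^{-1})$. The first entry of this equation reads
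\begin{equation}\label{eq:scalar}
n\sigma_\nu^2(\hat\rho-\rho)=\sum_i\tilde\nu_i\tilde\varepsilon_i+O_P(1).
\end{equation}

\noindent\textbf{Step 2: expansion of the sum.} Multiplying out,
$$\sum_i\tilde\nu_i\tilde\varepsilon_i=\sum_i\nu_i\varepsilon_i+\sum_i\nu_i(D_i^Y-\rho D_i^X)+\sum_i\varepsilon_iD_i^X+\sum_iD_i^X(D_i^Y-\rho D_i^X).$$
The first sum on the right is $\sum_ih_1(X_i,W_i,Y_i)$. The last is $O_P(1)$ by \eqref{eq:length} and Cauchy--Schwarz. By \eqref{eq:linear}, the second and third equal $\sum_ih_2(X_i,Y_i)+O_P(1)$ and $\sum_ih_3(X_i)+O_P(1)$, because $E[\varepsilon\nu]=0$ implies
\begin{align*}
g_\nu^Y(y)-\rho g_\nu^X(x)&=E\big[\nu\{I(y,Y)-\rho I(x,X)-W'\beta-\varepsilon\}\big]=h_2(x,y),\\
g_\varepsilon^X(x)&=E\big[\varepsilon\{I(x,X)-W'\gamma-\nu\}\big]=h_3(x).
\end{align*}
Substituting into \eqref{eq:scalar} proves \eqref{eq:expansion}. Finally, $h_1(X,W,Y)=\varepsilon\nu$ has mean zero and finite variance, while $h_2(X,Y)$ and $h_3(X)$ are bounded and have mean zero by Lemma~\ref{lem:main}. The i.i.d.\ central limit theorem and Slutsky's lemma give the normal limit.
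\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:main}]
Write $g:=g_A^X$ and $\xi_i:=(A_i,X_i)$. Set $d_{ii}:=1-R_X(X_i)$ and $d_{ij}:=I(X_j,X_i)-R_X(X_i)$ for $j\ne i$. For all $i$ and $j$, set $r_{ij}:=A_id_{ij}-g(X_j)$. By \eqref{eq:rank},
$$D_i^X=\frac1n\sum_jd_{ij},\qquad \sum_iA_iD_i^X-\sum_jg(X_j)=\frac1n\sum_{i,j}r_{ij}.$$
Since $I$ takes values in $[0,1]$, we have $|d_{ij}|\le1$ and $|g|\le E|A|$, and hence $E[r_{ij}^2]\le4E[A^2]$. For $i\ne j$, the definitions of $R_X$ and $g$ give
$$E[d_{ij}\mid\xi_i]=0,\qquad E[A_id_{ij}\mid\xi_j]=g(X_j).$$
It follows that $E[g(X)]=E[A_id_{ij}]=0$ and that $E[r_{ij}\mid\xi_i]=E[r_{ij}\mid\xi_j]=0$ for $i\ne j$.

If $j\ne k$, one of these two indices, say $j$, differs from $i$, and integrating over $\xi_j$ first shows that $E[d_{ij}d_{ik}]=0$. Thus $E[(D_i^X)^2]=n^{-2}\sum_jE[d_{ij}^2]\le1/n$, which proves \eqref{eq:length}.

Likewise, $E[r_{ij}r_{kl}]=0$ if some value occurs exactly once in $(i,j,k,l)$: integrate over that observation first. In every other quadruple, the four positions can be split, in one of three ways, into two pairs with equal indices within each pair. There are at most $3n^2$ such quadruples, and each has $|E[r_{ij}r_{kl}]|\le4E[A^2]$ by Cauchy--Schwarz. Thus $E[(n^{-1}\sum_{i,j}r_{ij})^2]\le12E[A^2]$, which proves \eqref{eq:linear}.
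\end{proof}

\section{Proof for Section \ref{sec:other}}\label{app:other}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Put $\tilde Z_i:=Z_i+B_iD_i^X$ and $\tilde\varepsilon_i:=\varepsilon_i+cD_i^Y-B_i'\theta D_i^X$. The normal equations are
$$\Big(\frac1n\sum_i\tilde Z_i\tilde Z_i'\Big)\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_i\tilde Z_i\tilde\varepsilon_i.$$
Since $B$ is bounded, \eqref{eq:length}, Cauchy--Schwarz, and the law of large numbers show that the matrix on the left converges in probability to $E[ZZ']$. On the right,
$$\sum_i\tilde Z_i\tilde\varepsilon_i=\sum_i\big\{Z_i\varepsilon_i+cZ_iD_i^Y+A_iD_i^X\big\}+\sum_iB_iD_i^X\big(cD_i^Y-B_i'\theta D_i^X\big).$$
The last sum is $O_P(1)$ by \eqref{eq:length}. The vectors $Z$ and $A$ have finite second moments, so \eqref{eq:linear}, applied to each coordinate, turns the first sum into $E[ZZ']\sum_i\psi_i+O_P(1)$. By Assumption~\ref{as:general} and Lemma~\ref{lem:main}, the $\psi_i$ are i.i.d.\ with mean zero and finite second moments. The multivariate central limit theorem and Slutsky's lemma complete the proof.
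\end{proof}

\end{document}
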